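# Cut Time and Maxwell Strata in Symmetric Sub-Riemannian Engel Problems on Central Extensions of SH(2) and Related Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the left-invariant sub-Riemannian Engel structures for which every sign change of the canonical horizontal frame extends to a Lie algebra automorphism. They form a family with two real parameters $(a,b)$, which includes structures on $\mathrm{SH}(2)\times\mathbb R$, $\mathrm{SU}(2)\times\mathbb R$, both oscillator groups and the Engel group. We use the simply connected groups, except that we take $\mathrm{SL}(2,\mathbb R)\times\mathbb R$ if $b<0$, $a\ne0$, and a double cover of $\mathrm{SE}(2)\times\mathbb R$ if $a<0=b$. The first Maxwell time of two reflections is expressed through the first zeros of solutions of two Lamé equations, and the Jacobian of the exponential mapping is computed in closed form. For $(a,b)$ outside the sector $-a<b<0$, we prove that this Maxwell time is the cut time of every geodesic that is not abnormal. The abnormal geodesics minimize forever. The restriction is sharp: for each $(a,b)$ in the sector, an open set of geodesics reaches a conjugate point before this Maxwell time.

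## 1 Introduction

A sub-Riemannian structure assigns to each point of a manifold a Euclidean space of admissible velocities. The Pontryagin Maximum Principle gives its geodesics, and the hard question is how long each geodesic remains a shortest path [1], [2]. For left-invariant structures of rank two, the answer is known on the Heisenberg group [1], for the Killing structures on SU(2), SO(3) and SL(2) [3], and on SE(2) [4]. Butt, Sachkov and Bhatti found the geodesics and the Maxwell strata on the group SH(2) of motions of the pseudo-Euclidean plane in [5], and the cut time in [6]. An upper bound on non-unimodular solvable 3-dimensional groups is given in [7]. In higher dimensions the cut time is known on the nilpotent Engel group [8], [9] and on the Cartan group [10].

The paper [5] is part of a program of solving left-invariant problems class by class. It ends by raising the question of a symmetry between the problems on SH(2) and SE(2). We pursue both themes in dimension four. If the signed arc length of the curve in the pseudo-Euclidean plane is added to the state, the problem of [5] becomes a problem with growth vector $(2,3,4)$ on $\mathrm{SH}(2)\times\mathbb R$. The same construction on SE(2) gives the vertical rolling disc [11]. Both belong to the family
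$$[X_1,X_2]=X_3,\qquad [X_1,X_3]=aX_2+X_4,\qquad [X_2,X_3]=bX_1,\qquad X_4\text{ central},\tag{1.1}$$
with orthonormal frame $X_1,X_2$. These structures occur in the classifications of Almeida [12] and of Beschastnyi and Medvedev [13], who proved that their geodesic flows are integrable. To our knowledge, the cut time has been determined only for $a=b=0$, which is the Engel group.

Section 3.2 fixes one Lie group for each pair $(a,b)$. To a geodesic we attach two first integrals $e_1,e_2$, the function $\psi(p)\sim p$ with $\psi'^2=1+e_1\psi^2+e_2\psi^4$, and the solutions $x\sim p$, $y\sim p^2/3$ of the Lamé equations
$$x''=(e_1+2e_2\psi^2-b)\,x,\qquad y''=(e_1+2\psi^{-2}-b)\,y.$$
Let $\mathbf t\in(0,\infty]$ be twice the first positive number at which $x$ or $y$ vanishes. On the chosen groups we prove the following.

1. If $b\ge0$ or $a+b\le0$, every geodesic that is not abnormal has cut time $\mathbf t$. The cut locus lies in two explicit hypersurfaces, and each point outside them is reached by exactly one minimizer (Theorem 8.1).
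2. In every remaining case, that is, for $-a<b<0$, the cut time is smaller than $\mathbf t$ on a nonempty open set of geodesics (Theorem 8.4).

The Lamé equations do not contain $a$. Thus one function of $(e_1,e_2)$ gives the cut time on $\mathrm{SH}(2)\times\mathbb R$, on the Engel group and on the double cover of $\mathrm{SE}(2)\times\mathbb R$.

The general scheme, consisting of reflections, a bound on conjugate points and a global inversion theorem, comes from [14], [4], [9]. Centering an arc at its midpoint is also standard there and in [5]. We use two classical tools of Sturm–Liouville theory: variation formulas with products of solutions, and the Darboux transformation [15]. The new ingredients are the factorized parametrization of Theorem 5.2 and the Jacobian formula of Theorem 7.3, both valid for all $(a,b)$. The proof of Theorem 8.1 does not use the known nilpotent case.

Section 2 recalls the general facts we need. Sections 3 and 4 state the problem and apply the Maximum Principle. Section 5 parametrizes the extremal trajectories, Section 6 treats the reflections, and Section 7 treats conjugate points. The cut time is obtained in Section 8. Sections 9 and 10 contain open questions and the conclusion.

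## 2 Sub-Riemannian Geometry

### 2.1 Exponential Mapping and Cut Time

Let $M$ be a connected Lie group with a bracket-generating left-invariant orthonormal frame $X_1,X_2$. Put $h_i(\lambda)=\langle\lambda,X_i\rangle$, $H=\frac12(h_1^2+h_2^2)$ and $C=T^*_{\mathrm{Id}}M\cap\{H=\frac12\}$. The trajectory of $\vec H$ starting at $\lambda\in C$ projects to a unit-speed normal geodesic $g_t=\mathrm{Exp}(\lambda,t)$.

The *cut time* $t_{\rm cut}(\lambda)$ is the supremum of the $t$ for which this geodesic minimizes length on $[0,t]$. The points reached at finite cut times form the *cut locus*. A time $t>0$ is *conjugate* if $(\lambda,t)$ is a critical point of $\mathrm{Exp}$. It is a *Maxwell time* if a different geodesic from the identity reaches $g_t$ at time $t$.

### 2.2 Standard Facts

We use the following results from [1].

* **(F1)** The distance is finite and continuous, and any two points are joined by a minimizer. Each minimizer is a normal or an abnormal extremal trajectory.
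* **(F2)** The covector of the extremal at time $t$, pulled back by the differential of $\mathrm{Exp}$ at $(\lambda,t)$, equals $dt$ (Gauss lemma).
* **(F3)** A normal geodesic with no abnormal subarc does not minimize beyond a conjugate time.

## 3 Problem Statement

### 3.1 Symmetric Engel Structures

A left-invariant sub-Riemannian Engel structure has an orthonormal frame $X_1,X_2$ in which $X_2$ spans the characteristic line. This frame is unique up to signs [13]. We call the structure *symmetric* if each sign change of $X_1,X_2$ extends to a Lie algebra automorphism.

**Proposition 3.1.** *The symmetric structures are exactly those of the form (1.1).*

*Proof.* The vectors $X_1$, $X_2$, $X_3=[X_1,X_2]$, $Y=[X_1,X_3]$ form a basis. Comparing their signs under the automorphisms gives $[X_1,Y]=aX_3$, $[X_2,X_3]=bX_1$ and $[X_2,Y]=0$. The Jacobi identity gives $[X_3,Y]=-abX_1$, so $X_4=Y-aX_2$ is central. Conversely, (1.1) defines a Lie algebra with the automorphisms
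$$\varsigma_1=\mathrm{diag}(1,-1,-1,-1),\qquad \varsigma_3=\mathrm{diag}(-1,-1,1,-1).\qquad\square$$

### 3.2 The Groups

Consider the real algebra of elements $q=q_0+q_1\mathbf i+q_2\mathbf j+q_3\mathbf k$ with
$$\mathbf i^2=a,\qquad \mathbf j^2=-b,\qquad \mathbf{ij}=-\mathbf{ji}=\mathbf k .$$
Let $Q$ be the identity component of the group
$$N(q):=q_0^2-aq_1^2+bq_2^2-abq_3^2=1.$$
The elements $\mathbf i/2,\mathbf j/2,\mathbf k/2$ satisfy (1.1) modulo $X_4$. If $a\neq0$, the algebra (1.1) is the direct sum of $\mathrm{span}(X_1,X_2+X_4/a,X_3)$ and $\mathbb RX_4$.

Let $M$ be the simply connected group with Lie algebra (1.1) if $b>0$ or $a=0$, and let $M=Q\times\mathbb R$ otherwise. This gives the following groups.

| | $a<0$ | $a=0$ | $a>0$ |
|---|---|---|---|
| $b>0$ | $\mathrm{SU}(2)\times\mathbb R$ | oscillator group | $\widetilde{\mathrm{SL}}(2,\mathbb R)\times\mathbb R$ |
| $b=0$ | (double cover of SE(2)) $\times\,\mathbb R$ | Engel group | $\mathrm{SH}(2)\times\mathbb R$ |
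| $b<0$ | $\mathrm{SL}(2,\mathbb R)\times\mathbb R$ | split oscillator group | $\mathrm{SL}(2,\mathbb R)\times\mathbb R$ |

The split oscillator group is the nontrivial central extension of SH(2).

In all cases $Z=\exp(\mathbb RX_4)$ is isomorphic to $\mathbb R$. The quotient $M/Z$ is $Q$, except when $a\ge0$, $b>0$, where it is the universal cover of $Q$. We write $q:M\to Q$ for the resulting homomorphism and regard $q_0,\dots,q_3$ as functions on $M$.

### 3.3 Sub-Riemannian Problem

The problem is
$$\dot g=u_1X_1(g)+u_2X_2(g),\qquad g(0)=\mathrm{Id},\quad g(t_1)\in M\text{ given},\qquad \int_0^{t_1}\sqrt{u_1^2+u_2^2}\,dt\to\min .$$
The frame generates the Lie algebra, so solutions exist by (F1).

## 4 Pontryagin Maximum Principle

### 4.1 Abnormal Extremals

Along a trajectory with bounded control $u$, the adjoint system is
$$\dot h_1=-u_2h_3,\qquad \dot h_2=u_1h_3,\qquad \dot h_3=u_1(ah_2+h_4)+bu_2h_1,\qquad \dot h_4=0.\tag{4.1}$$

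**Proposition 4.1.** *If (4.1) has a nonzero solution with $h_1\equiv h_2\equiv0$, then $u_1=0$ almost everywhere. The unit-speed abnormal minimizers from the identity are the curves $\exp(\pm tX_2)$, and they minimize for all $t$.*

*Proof.* We have $u_1h_3=0$ and $\dot h_3=u_1h_4$. Hence $h_3^2$ is constant, and $u_1h_4=0$. Since $(h_3,h_4)\ne0$, we get $u_1=0$.

There is a homomorphism $M\to\mathbb R$ whose differential sends $(X_1,X_2,X_3,X_4)$ to $(0,1,0,-a)$. It does not increase length, so $\exp(sX_2)$ is at distance $|s|$ from the identity. $\square$

### 4.2 Normal Extremals

In the normal case $u_i=h_i$. Put
$$h_1=\cos\theta,\qquad h_2=\sin\theta,\qquad h_3=c,\qquad h_4=\sigma,\qquad \chi=a+b .$$
The vertical subsystem becomes the generalized pendulum
$$\dot\theta=c,\qquad \dot c=\cos\theta\,(\chi\sin\theta+\sigma),\qquad\dot\sigma=0,\tag{4.2}$$
with energy $E=c^2-\chi\sin^2\theta-2\sigma\sin\theta$. We use the first integrals
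$$e_1=\chi-E,\qquad e_2=\sigma^2-\chi E=(\sigma+\chi\sin\theta)^2-\chi c^2,\tag{4.3}$$
and denote by $z_1,z_2$ the roots of $z^2-e_1z+e_2$.

The covectors with $\cos\theta=c=0$ give the lines $\exp(\pm tX_2)$. By analyticity, no other geodesic contains an abnormal subarc. All minimizers are therefore normal, and so analytic. In particular, a geodesic does not minimize beyond a Maxwell time: replacing its initial arc by the competing one would give a nonanalytic minimizer.

## 5 Parametrization of Extremal Trajectories

### 5.1 The Lamé System

A prime denotes $d/dp$. For real $e_1,e_2$, let $\psi$ solve
$$\psi''=e_1\psi+2e_2\psi^3,\qquad\psi(0)=0,\quad\psi'(0)=1 .$$
Then $\psi'^2=(1+z_1\psi^2)(1+z_2\psi^2)$, so $\psi$ is an elliptic or elementary meromorphic function. Put
$$w=\psi'/\psi,\qquad \mu=\psi^{-2},\qquad \nu=e_2\psi^2 .$$
These satisfy $w^2=e_1+\mu+\nu$ and $w'=\nu-\mu$.

For $z\in\mathbb C$, let $(x_z,y_z)$ be the solution of
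$$x_z'=wx_z-zy_z,\qquad y_z'=x_z-wy_z,\qquad x_z=p+O(p^3),\quad y_z=\tfrac13p^2+O(p^4).\tag{5.1}$$
It satisfies
$$x_z''=(e_1+2\nu-z)x_z,\qquad y_z''=(e_1+2\mu-z)y_z.\tag{5.2}$$
Near $0$ it is obtained by solving the first, regular, equation in (5.2) and setting $y_z=\psi^{-1}\int_0^p\psi x_z$. We abbreviate $x=x_b$ and $y=y_b$.

Write $\psi=\tan\gamma$, with $\gamma$ continuous on $\mathbb R$ and $\gamma(0)=0$. Define
$$F_1=x\cos\gamma,\qquad F_3=y\sin\gamma .$$

**Lemma 5.1.** *The functions $x_z,y_z$ are meromorphic in $p$. The functions $\gamma,F_1,F_3$ are real analytic in $(b,e_1,e_2,p)\in\mathbb R^4$. The positive zeros of $F_1$ and $F_3$ are those of $x$ and $y$ respectively, and they have odd order as zeros of $F_1,F_3$.*

*Proof.* The zeros of $\psi$ are simple, and $\psi$ is odd about each of them by uniqueness for its differential equation. Poles occur only if $e_2\neq0$. They are simple and $\psi$ is odd about them too, because $(1/\psi)'^2=e_2+e_1\psi^{-2}+\psi^{-4}$.

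So, in a local coordinate $s$ centered at a singular point, each equation (5.2) has the form $f''=(2s^{-2}+r(s))f$ with $r$ even and analytic. It has an odd solution $s^{-1}+\cdots$ and an even solution $s^2+\cdots$. Every nonzero solution thus has a simple pole or a double zero there. At all other points its zeros are simple. Now $\cos\gamma$ has simple zeros exactly at the poles of $\psi$, and $\sin\gamma$ at its zeros. This proves the assertions for fixed parameters.

The function $\gamma$ solves the regular equation
$$\gamma''=\tfrac12\,\partial_\gamma\big(\cos^4\gamma+e_1\sin^2\gamma\cos^2\gamma+e_2\sin^4\gamma\big),$$
so it is jointly analytic. Continue $x,y$ around the singular points along small complex circles. They are analytic in the parameters on these circles. The argument above applies to nearby complex parameters, so $F_1,F_3$ have removable singularities inside. Cauchy's formula gives joint analyticity. $\square$

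**Definition.** Let $p_*(b,e_1,e_2)\in(0,\infty]$ be the first positive zero of $F_1F_3$, and put
$$\mathbf t(\lambda)=2p_*\big(b,e_1(\lambda),e_2(\lambda)\big).\tag{5.3}$$

The functions $F_1/p$ and $F_3/p^3$ are positive at $p=0$ and change sign at each zero. Hence $p_*$ is continuous with values in $(0,\infty]$, and $F_1,F_3>0$ on $(0,p_*)$. The function $\mathbf t$ is constant along trajectories of (4.2).

### 5.2 Integration of the Horizontal Subsystem

We describe an arc by its half-length $p$ and by the state $\lambda=(\theta,c,\sigma)$ of the pendulum at its midpoint. Let $\lambda_s=(\theta_s,c_s,\sigma)$ be the solution of (4.2) through $\lambda$, and let $g_s$ be the geodesic. Put
$$\Phi(\lambda,p)=g_{-p}^{-1}g_p=\mathrm{Exp}(\lambda_{-p},2p).$$
Thus $\Phi$ and $\mathrm{Exp}$ differ by a diffeomorphism of $C\times\mathbb R_+$. We also write $q_i$ for $q_i\circ\Phi$. Define
$$\alpha=\frac{\theta_p+\theta_{-p}}2,\quad \beta=\frac{\theta_p-\theta_{-p}}2,\quad \xi=\cos\beta,\quad\eta=\sin\alpha,\quad A=\frac{\beta'}{\sin\beta},\quad B=\frac{\alpha'}{\cos\alpha}.$$

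**Theorem 5.2.** *Let $c\cos\theta\ne0$. Then, as meromorphic functions of $p$,*
$$\sigma=AB-\chi\xi\eta,\qquad w=A\xi+B\eta,\qquad \mu=A^2-\chi\cos^2\alpha,\qquad\nu=B^2-\chi\sin^2\beta,\tag{5.4}$$
$$q_0=Ax-b\xi y,\qquad q_1=x\cos\alpha,\qquad q_2=\eta x-By,\qquad q_3=y\sin\beta.\tag{5.5}$$
*The formulas for $q_1$ and $q_3$ hold for every $\lambda\in C$.*

*Proof.* It suffices to consider small $p>0$, where $A=1/p+O(p)$ and $B=O(p)$. Equality of the energies at times $p$ and $-p$ reads
$$\alpha'\beta'=\cos\alpha\sin\beta\,(\chi\xi\eta+\sigma),$$
which is the first identity in (5.4). The mean of these energies is
$$E=A^2\sin^2\beta+B^2\cos^2\alpha-\chi(\xi^2\eta^2+\cos^2\alpha\sin^2\beta)-2\sigma\xi\eta.\tag{5.6}$$
By (4.2),
$$\alpha''=\cos\alpha\,(\chi\eta\cos2\beta+\sigma\xi),\qquad\beta''=\sin\beta\,(\chi\xi\cos2\alpha-\sigma\eta).$$

Let $\tilde w,\tilde\mu,\tilde\nu$ be the last three right-hand sides in (5.4). Eliminating $\sigma$ gives
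$$\xi'=-A\sin^2\beta,\quad \eta'=B\cos^2\alpha,\quad A'=\chi\xi\cos^2\alpha-\tilde wA,\quad B'=\tilde wB-\chi\eta\sin^2\beta.\tag{5.7}$$
From (5.6) and (5.7) we get
$$\tilde\mu'=-2\tilde w\tilde\mu,\qquad \tilde w^2-\tilde\mu-\tilde\nu=\chi-E,\qquad\tilde\mu\tilde\nu=\sigma^2-\chi E .$$
So $\tilde\psi=\tilde\mu^{-1/2}$ satisfies $\tilde\psi'=\tilde w\tilde\psi$, $\tilde\psi'^2=1+e_1\tilde\psi^2+e_2\tilde\psi^4$ and $\tilde\psi\sim p$. Hence $\tilde\psi=\psi$, which proves (5.4).

Next, $q'=U_{-p}\,q+q\,U_p$, where $U_s=\frac12(\mathbf i\cos\theta_s+\mathbf j\sin\theta_s)$. In components,
$$\begin{aligned}q_0'&=\xi\,(aq_1\cos\alpha-b\eta q_2),& q_1'&=\cos\alpha\,(\xi q_0-bq_3\sin\beta),\\ q_2'&=\eta\,(\xi q_0+aq_3\sin\beta),& q_3'&=\sin\beta\,(q_1\cos\alpha+\eta q_2).\end{aligned}$$
Substitute (5.5) and use (5.1) and (5.7). The two sides of these four equations then have the common values
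$$\begin{aligned}&\xi\big((a\cos^2\alpha-b\eta^2)x+bB\eta y\big),&&\cos\alpha\,(A\xi x-by),\\ &\eta\big(A\xi x+(a\sin^2\beta-b\xi^2)y\big),&&\sin\beta\,(x-B\eta y).\end{aligned}$$
The expressions (5.5) tend to $(1,0,0,0)$ as $p\to0$, so (5.5) follows by uniqueness. Finally, the identities $q_1\cos\gamma=F_1\cos\alpha$ and $q_3\sin\gamma=F_3\sin\beta$ extend to all $\lambda$ by continuity. $\square$

The coordinate along $Z$ will not be needed. The set
$$\mathcal D=\{(a,b,\theta,c,\sigma,p):0<p<p_*\}$$
is open and connected. The functions $\rho_1=q_1/F_1$ and $\rho_3=q_3/F_3$ are analytic on it, and Theorem 5.2 gives
$$\begin{aligned}\cos\alpha&=\rho_1\cos\gamma,&\alpha'^2&=\rho_1^2\,(e_2\sin^2\gamma+\chi\cos^2\gamma\sin^2\beta),\\ \sin\beta&=\rho_3\sin\gamma,&\beta'^2&=\rho_3^2\,(\cos^2\gamma+\chi\sin^2\gamma\cos^2\alpha).\end{aligned}\tag{5.8}$$

## 6 Discrete Symmetries and Maxwell Strata

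### 6.1 Reflections

The automorphisms $\varsigma_1,\varsigma_3$ integrate to $M$. For $i=1,3$ define $\varepsilon^i(g)=\varsigma_i(g)^{-1}$ on $M$, and on $C$ put
$$\varepsilon^1(\theta,c,\sigma)=(\pi-\theta,c,\sigma),\qquad\varepsilon^3(\theta,c,\sigma)=(\theta,-c,\sigma).$$
These maps reverse the flow (4.2). The curve $s\mapsto\varsigma_i(g_{-s})$ is the geodesic with midpoint state $\varepsilon^i\lambda$. Hence
$$\Phi(\varepsilon^i\lambda,p)=\varepsilon^i\big(\Phi(\lambda,p)\big).\tag{6.1}$$

### 6.2 Fixed Points in the Image

**Proposition 6.1.** *The fixed set of $\varepsilon^i$ in $M$ is $\{q_i=0\}$. For any signs $s_1,s_3$, the chamber*
$$\Omega_{s_1s_3}=\{g\in M: s_1q_1>0,\ s_3q_3>0\}$$
*is connected and simply connected.*

*Proof.* On $Q$, the map $\varepsilon^i$ changes the sign of $q_i$ and keeps the other coordinates. We first prove both assertions for $M/Z$.

* If $a<0<b$, then $Q$ is an ellipsoid, and each chamber is an open quarter of it.
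* If $a\ge0$, $b>0$, global coordinates on $M/Z$ are $q_1,q_3$ and the lifted polar angle of $(q_0,\sqrt b\,q_2)$. The reflections keep this angle.
* If $a=0$, $b\le0$, or if $a>0$, $b=0$, then $(q_1,q_2,q_3)$ are global coordinates on $Q$.
* If $a<0$, $b\le0$, then $Q=S^1\times\mathbb R^2_{q_2,q_3}$, and the sign of $q_1$ selects a half-circle.
* If $a>0$, $b<0$, then $Q=S^1\times\mathbb R^2_{q_1,q_2}$, and the sign of $q_3$ selects a half-circle.

The chambers in $M$ are $\mathbb R$-bundles over these contractible sets. If $q_i(g)=0$, then $\varepsilon^i(g)=g\exp(sX_4)$ for some $s$. Applying $\varepsilon^i$ again gives $g=g\exp(2sX_4)$, so $s=0$. $\square$

### 6.3 The First Maxwell Time

**Proposition 6.2.** *For $0<p<p_*$,*
$$\operatorname{sgn}q_1=\operatorname{sgn}\cos\theta,\qquad\operatorname{sgn}q_3=\operatorname{sgn}c .$$
*If $p_*<\infty$, then $q_1q_3=0$ at $p=p_*$.*

*Proof.* If $\cos\theta=0$, then $q_1=0$ by (6.1). Likewise $c=0$ implies $q_3=0$.

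Suppose $q_1=0$ at some $p\in(0,p_*)$. By (5.8), $\cos\alpha=\alpha'=0$ there. Then $s\mapsto2\alpha(p)-\theta_{-s}$ solves (4.2) and has the same value and derivative as $\theta_s$ at $s=p$. The two solutions coincide, and $s=0$ gives $\cos\theta=0$.

If $q_3=0$, then $\sin\beta=\beta'=0$. In the same way $\theta_s=\theta_{-s}+2\beta(p)$ for all $s$, so $c=0$.

The signs now follow from $q_1\sim p\cos\theta$ and $q_3\sim cp^3/3$. The last assertion follows from (5.5), since $x$ or $y$ vanishes at $p_*$. $\square$

So an arc shorter than $\mathbf t$ has the same endpoint as its reflection by $\varepsilon^1$ or $\varepsilon^3$ only if the two arcs coincide. In this sense $\mathbf t$ is the first Maxwell time of these reflections.

**Theorem 6.3.** *For all $(a,b)$, every geodesic that is not abnormal satisfies $t_{\rm cut}\le\mathbf t$.*

*Proof.* Assume $\mathbf t<\infty$, and let $\lambda$ be the midpoint state of the initial arc of length $\mathbf t$. Choose $\lambda^n\to\lambda$ with $c^n\cos\theta^n\ne0$. By continuity, $p_n=\mathbf t(\lambda^n)/2\to p_*$. After passing to a subsequence, Propositions 6.1 and 6.2 give a fixed $i\in\{1,3\}$ with
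$$\Phi(\lambda^n,p_n)=\Phi(\varepsilon^i\lambda^n,p_n),\qquad\varepsilon^i\lambda^n\neq\lambda^n .$$

If $\varepsilon^i\lambda\ne\lambda$, the two limiting arcs have different controls and the same endpoint, so $\mathbf t$ is a Maxwell time. If $\varepsilon^i\lambda=\lambda$, then $\Phi$ is not injective in any neighborhood of $(\lambda,p_*)$. So $\mathbf t$ is a conjugate time, and (F3) applies. $\square$

## 7 Conjugate Points

From now on $\{j,m\}=\{1,2\}$. In functions of the spectral parameter, the subscript $j$ stands for $z_j$.

### 7.1 A Darboux Transformation

For small $p>0$ put
$$K_z=\int_0^px_zx,\qquad L_z=\int_0^py_zy,\qquad k_z=\frac{K_z}x,\qquad l_z=\frac{L_z}y .$$
Then $k_z\sim p^2/3$ and $l_z\sim p^3/15$. Differentiating $xy_z$ and $x_zy$ by (5.1) gives
$$K_z=xy_z+bL_z=x_zy+zL_z.\tag{7.1}$$

**Lemma 7.1.** *The functions $k_z,l_z$ extend analytically to $\mathcal D$ and are entire in $z$. They satisfy*
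$$k_z'=Wk_z-zl_z,\qquad l_z'=k_z-Wl_z,\qquad W=\frac xy-w+\frac{by}x,\tag{7.2}$$
*and $W$ is analytic on $\mathcal D$.*

*Proof.* Equations (7.2) follow from (5.1) and (7.1). The functions $1/x=\cos\gamma/F_1$ and $1/y=\sin\gamma/F_3$ are analytic on $\mathcal D$. Moreover,
$$W=\frac{y'}y+\frac{by}x=\frac xy-\frac{x'}x .$$
The first expression is analytic where $\sin\gamma\ne0$, and the second where $\cos\gamma\neq0$. The solution of the linear system (7.2) therefore extends to $\mathcal D$. $\square$

Define
$$I_1=\int_0^pk_1k_2,\qquad I_3=\int_0^pl_1l_2 .$$
These are symmetric in $z_1,z_2$, hence real analytic on $\mathcal D$. By (7.2),
$$(z_1-z_2)I_1=z_1l_1k_2-z_2l_2k_1,\qquad (z_1-z_2)I_3=l_1k_2-l_2k_1.\tag{7.3}$$

### 7.2 Variation of the First Integrals

For real $z_1,z_2$ and small $p>0$, put
$$P_j=\sqrt{1+z_m\psi^2},\qquad R_j=P_m/\psi=\sqrt{\mu+z_j}.$$
Then $\psi'=P_1P_2$ and $w=P_jR_j$, and
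$$P_j'=z_m\psi P_m=wP_j-R_j,\qquad R_j'=-\mu P_j=z_jP_j-wR_j .$$
So $P_j$ and $R_j$ solve the first and second equations (5.2) with $z=z_j$. The expression $x_jR_j-z_jy_jP_j$ is constant, and its limit at $p=0$ is $1$. Consequently
$$P_jx_j'-P_j'x_j=R_jy_j'-R_j'y_j=1,\qquad x_j=P_j\int_0^pP_j^{-2},\qquad y_j=R_j\int_0^pR_j^{-2}.\tag{7.4}$$

Let $\partial_j=\partial/\partial z_j$, taken at fixed $b$, $p$ and $z_m$.

**Lemma 7.2.** *For small $p>0$,*
$$\partial_jx=\tfrac12P_jK_j,\quad \partial_jy=\tfrac12R_jL_j,\quad \partial_j(\mu x^2)=b\mu xP_jL_j,\quad\partial_j(\nu y^2)=yP_j'K_j .$$

*Proof.* Differentiating $p=\int_0^\psi\big((1+z_1r^2)(1+z_2r^2)\big)^{-1/2}dr$ gives
$$\partial_j\psi=\tfrac12\psi'\int_0^pR_j^{-2}=\tfrac12\psi P_jy_j .$$
Hence
$$\partial_j\mu=-\mu P_jy_j=R_j'y_j,\qquad\partial_j\nu=z_m\psi^2(1+z_jP_jy_j)=P_j'x_j .$$
By (7.4), the potentials in (5.2) vary by
$$\partial_j(e_1+2\nu)=(P_jx_j)',\qquad \partial_j(e_1+2\mu)=(R_jy_j)'.$$

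Since $(b-z_j)K_j=x_j'x-x_jx'$, the function $f=\frac12P_jK_j$ satisfies
$$f''-(e_1+2\nu-b)f=(P_jx_j)'\,x .$$
So does $\partial_jx$. Both functions are $O(p^3)$, so they are equal. The same computation gives $\partial_jy=\frac12R_jL_j$: both sides are $O(p^4)$, while the homogeneous equation has exponents $-1$ and $2$.

Finally, using $\nu R_j=z_jP_j'$,
$$\partial_j(\mu x^2)=\mu xP_j(K_j-xy_j),\qquad \partial_j(\nu y^2)=yP_j'(x_jy+z_jL_j),$$
and (7.1) completes the proof. $\square$

### 7.3 Jacobian of the Exponential Mapping

**Theorem 7.3.** *For every $(a,b)$ there is a volume form on $M$ whose pullback by $\Phi$, for $0<p<p_*$, equals $J\,dp\wedge d\theta\wedge dc\wedge d\sigma$ with*
$$J=F_1F_3\,\big(\rho_1^2I_1+\rho_3^2I_3\big).\tag{7.5}$$

*Proof.* Regard $q$ as a vector in $\mathbb R^4$. We first prove
$$\det(q,\partial_\theta q,\partial_cq,\partial_\sigma q)=-\sigma J.\tag{7.6}$$
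Both sides are analytic on the connected set $\mathcal D$. We may therefore work on the nonempty open set where $b\sigma c\sin\theta\cos\theta\neq0$, the roots $z_1,z_2$ are real and distinct, and $p$ is small. Fix $a,b,p$.

By (4.3),
$$(z_1-z_2)\,d\theta\wedge dz_1\wedge dz_2=d\theta\wedge de_1\wedge de_2=-4c\sigma\,d\theta\wedge dc\wedge d\sigma .$$
So $(\theta,z_1,z_2)$ are local coordinates. Let $\partial_\tau$ be the vector field (4.2). It annihilates $z_1,z_2$, and
$$(d\theta\wedge dc\wedge d\sigma)(\partial_\tau,\partial_1,\partial_2)=-\frac{z_1-z_2}{4\sigma}.\tag{7.7}$$

*Step 1: two covectors that annihilate $\partial_\tau q$.* Put
$$\begin{aligned}\omega_1&=A\xi\,dq_0-\chi\xi\cos\alpha\,dq_1-bA\sin\beta\,dq_3,\\ \omega_2&=B\cos\alpha\,dq_1+B\eta\,dq_2+\chi\eta\sin\beta\,dq_3 .\end{aligned}$$
By (5.4) and (5.5),
$$\mu x^2=(q_0+b\xi y)^2-\chi q_1^2,\qquad \nu y^2=(\eta x-q_2)^2-\chi q_3^2,$$
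$$dy=\xi\,d(\xi y)+\sin\beta\,dq_3,\qquad dx=\eta\,d(\eta x)+\cos\alpha\,dq_1 .$$
Differentiating the first two identities and using the last two gives, as forms on $C$,
$$\omega_1=\frac{\xi}{2x}\,d(\mu x^2)-bA\,dy,\qquad\omega_2=B\,dx-\frac\eta{2y}\,d(\nu y^2).$$
Thus both covectors annihilate $\partial_\tau q$. By Lemma 7.2,
$$\omega_1(\partial_jq)=\tfrac b2L_j(\xi\mu P_j-AR_j),\qquad\omega_2(\partial_jq)=\tfrac12K_j(BP_j-\eta P_j').$$

*Step 2: their wedge product.* Using $P_1P_2=w\psi$ and $z_jP_j^2=z_j+\nu$, and then (5.4), we find
$$\begin{aligned}\psi(\xi\mu P_j-AR_j)(BP_m-\eta P_m')&=-(AB+\xi\eta\nu-\xi Bw)-z_j\psi^2(AB+\xi\eta\mu-A\eta w)\\&=-\sigma\,(\sin^2\beta+z_j\psi^2\cos^2\alpha).\end{aligned}$$
With (7.3) and (5.8), this yields
$$\begin{aligned}(\omega_1\wedge\omega_2)(\partial_1q,\partial_2q)&=-\frac{b\sigma}4(z_1-z_2)\,\frac{xy}\psi\big(I_3\sin^2\beta+I_1\psi^2\cos^2\alpha\big)\\&=-\frac{b\sigma}4(z_1-z_2)\,J.\end{aligned}\tag{7.8}$$

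*Step 3: the determinant.* Let $n=\frac12dN$. It equals $1$ on $q$ and annihilates the derivatives of $q$. The minor of the rows $\omega_1,\omega_2,n$ in the columns $dq_0,dq_2,dq_3$ is
$$A\eta\sin\beta\begin{vmatrix}\xi&0&-b\\0&B&\chi\\q_0&bq_2&-aby\end{vmatrix}=b\sigma xA\eta\sin\beta=-b\sigma\,\partial_\tau q_1,$$
because $\partial_\tau\alpha=\beta'=A\sin\beta$. Hence
$$dq_1\wedge\omega_1\wedge\omega_2\wedge n=b\sigma\,(\partial_\tau q_1)\;dq_0\wedge dq_1\wedge dq_2\wedge dq_3 .$$
Evaluate this on $(\partial_\tau q,\partial_1q,\partial_2q,q)$ and cancel $b\sigma\,\partial_\tau q_1\neq0$. By (7.8),
$$\det(q,\partial_\tau q,\partial_1q,\partial_2q)=\tfrac14(z_1-z_2)J .$$
Dividing by (7.7) proves (7.6).

*Step 4: the central direction.* The form $v=\det(q,\cdot,\cdot,\cdot)$ is a volume form on $Q$. Choose a left-invariant 1-form $\vartheta$ on $M$ with $\vartheta(X_4)=1$. Then $\vartheta\wedge q^*v$ is a volume form on $M$.

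The final covector of the arc differs from $\sigma\vartheta$ by a covector that annihilates $X_4$. The wedge product of such a covector with $q^*v$ is zero. Therefore (F2) and (7.6) give
$$\sigma\,\Phi^*(\vartheta\wedge q^*v)=2\,dp\wedge\Phi^*q^*v=-2\sigma J\,dp\wedge d\theta\wedge dc\wedge d\sigma .$$
So $-\frac12\vartheta\wedge q^*v$ is the required form for $\sigma\ne0$, and by continuity also for $\sigma=0$. $\square$

### 7.4 Positivity of the Jacobian

**Proposition 7.4.** *If $e_2\ge0$ or $b\ge0$, then $I_1,I_3>0$ on $(0,p_*)$.*

*Proof.* Both integrands are positive for small $p$. Cases 1–3 cover $e_2\ge0$.

**Case 1: $z_2=\bar z_1$.** This includes a double root. The integrands are $|k_1|^2$ and $|l_1|^2$.

**Case 2: $z_1<z_2\le0$.** For $z\le0$, the off-diagonal coefficients in (7.2) are nonnegative. So $k_z$ and $l_z$ remain positive on $(0,p_*)$.

**Case 3: $0\le z_1<z_2$.** By (7.1),
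$$\frac{x_j}x=\frac{k_j}y-\frac{z_jl_j}x,\qquad \frac{y_j}y=\frac{k_j}y-\frac{bl_j}x.\tag{7.9}$$
These ratios are analytic on $(0,p_*)$ and tend to $1$ as $p\to0$.

Put $G_j=\cos^2\gamma+z_j\sin^2\gamma$. These functions are positive; if $z_1=0$, this holds because $\psi$ has no poles. By (7.4) and analytic continuation,
$$\Big(\frac{x_j}x\Big)^2=\frac{G_m}{F_1^2}\Big(\int_0^p\frac{\cos^2\gamma}{G_m}\Big)^2,\qquad \Big(\frac{y_j}y\Big)^2=\frac{G_j}{F_3^2}\Big(\int_0^p\frac{\sin^2\gamma}{G_j}\Big)^2 .$$
So the ratios (7.9) are positive on $(0,p_*)$.

Suppose $I_3$ has a first zero $p_0\in(0,p_*)$. By (7.3), $(k_2,l_2)=\kappa(k_1,l_1)$ at $p_0$, and the second identity in (7.9) forces $\kappa>0$. By (7.2), $(l_2,l_2')=\kappa(l_1,l_1')\ne0$ at $p_0$. Thus $l_1l_2>0$ in a punctured neighborhood of $p_0$. Then $I_3<0$ just before $p_0$, a contradiction.

At a first zero of $I_1$, we have $(k_2,z_2l_2)=\kappa(k_1,z_1l_1)$. The first identity in (7.9) shows that these vectors are nonzero and that $\kappa>0$. Hence $(k_2,k_2')=\kappa(k_1,k_1')\neq0$, and we reach the same contradiction.

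**Case 4: $z_1<0<z_2$ and $b\ge0$.** Now $\psi$ is bounded and periodic on $\mathbb R$. Let $T$ be its first positive zero. Sturm comparison of $x$ with $\psi=x_0$ gives $p_*\le T$. On $(0,p_*)$ the functions $x,y$ are thus finite and positive.

Since $R_2^2=\mu+z_2>0$, formula (7.4) gives $y_2>0$. Hence $L_2>0$ and $K_2=xy_2+bL_2>0$, so $k_2,l_2>0$. Also $k_1,l_1>0$, as in Case 2. $\square$

**Corollary 7.5.** *Let $b\ge0$ or $a+b\le0$. Then a geodesic that is not abnormal has no conjugate time in $(0,\mathbf t)$.*

*Proof.* If $\chi\le0$, then $e_2\ge0$ by (4.3). So Proposition 7.4 applies in either case. By Proposition 6.2, $(\rho_1,\rho_3)\ne0$. Hence $J>0$. $\square$

## 8 Cut Time and Optimal Synthesis

### 8.1 Global Structure of the Exponential Mapping

For signs $s_1,s_3$ put
$$D_{s_1s_3}=\{(\lambda,p):\ s_1\cos\theta>0,\ s_3c>0,\ 0<p<p_*\}.$$

**Theorem 8.1.** *Let $M$ be the group of Section 3.2, and suppose that $b\ge0$ or $a+b\le0$.*

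1. *Each map $\Phi:D_{s_1s_3}\to\Omega_{s_1s_3}$ is an analytic diffeomorphism. For $(\lambda,p)\in D_{s_1s_3}$, the arc with midpoint state $\lambda$ and length $2p$ is the only minimizer from the identity to $\Phi(\lambda,p)$.*
2. *The cut time is*
$$t_{\rm cut}(\lambda)=\begin{cases}\mathbf t(\lambda),&(\cos\theta,c)\neq(0,0),\\+\infty,&\cos\theta=c=0.\end{cases}$$
3. *The cut locus is contained in $\{q_1q_3=0\}$. The distance from the identity is analytic outside this set.*

*Proof.* We omit the signs from the notation. The set $D$ is open and connected. By Proposition 6.2 and Corollary 7.5, $\Phi:D\to\Omega$ is a local diffeomorphism.

*Step 1: properness for bounded length.* Let $(\lambda^n,p_n)\in D$, with $p_n$ bounded and $\Phi(\lambda^n,p_n)\to g\in\Omega$. We show that a subsequence converges in $D$.

Suppose $|\lambda^n|\to\infty$ along a subsequence, and reparametrize the arcs on $[0,1]$. Their controls are uniformly bounded. After a further extraction, the controls converge weakly and the trajectories converge uniformly. The solutions of the linear system (4.1), divided by $|\lambda^n|$, may be assumed to converge to a nonzero solution with $h_1\equiv h_2\equiv0$. By Proposition 4.1, $g\in\exp(\mathbb RX_2)$. Then $q_1(g)=0$, a contradiction.

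So a subsequence converges to some $(\lambda,p)$ with $0\le p\le p_*$ and $\Phi(\lambda,p)=g$. Since $q_1q_3\ne0$ at $g$, Proposition 6.2 shows that $(\lambda,p)\in D$.

*Step 2: the covering property.* Lift $X_1,X_2$ to vector fields $\tilde X_1,\tilde X_2$ on $D$. By (F2), $|\tilde X_i\,p|\le\frac12$. By Step 1, a trajectory of $\tilde X_i$ can therefore be continued as long as the corresponding trajectory of $X_i$ stays in $\Omega$.

The frame is bracket generating. As in the proof of the Rashevsky–Chow theorem [1], there are $Y_1,\dots,Y_4\in\{X_1,X_2\}$ and an arbitrarily small $\bar s\in\mathbb R^4$ at which
$$\Theta(s)=\exp(s_1Y_1)\cdots\exp(s_4Y_4)$$
is a local diffeomorphism. Given $g\in\Omega$, the map $s\mapsto g\,\Theta(s)\Theta(\bar s)^{-1}$ sends a small ball around $\bar s$ diffeomorphically onto a neighborhood $V$ of $g$. Each point of $V$ is joined to $g$ by eight arcs of $X_1,X_2$. These arcs lie in $\Omega$ if $\bar s$ and the ball are small.

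Lifting these paths gives a smooth section over $V$ through each preimage of $g$ in $D$. Lifting them backwards shows that the sections exhaust the preimage of $V$. Their images are open, and they are disjoint or equal because $V$ is connected. So $V$ is evenly covered.

Thus $\Phi:D\to\Omega$ is a covering. By Proposition 6.1, it is a diffeomorphism.

*Step 3: optimality.* Take any minimizer to $g\in\Omega$, with midpoint state $\lambda$ and length $2p$. It is not abnormal, so $p\le p_*$ by Theorem 6.3. Proposition 6.2 then gives $(\lambda,p)\in D$. Since $g$ has only one preimage in $D$, this proves assertion 1.

The four domains $D_{s_1s_3}$ are together dense in $\{0<p<p_*\}$. By continuity of the distance, every arc shorter than $\mathbf t$ minimizes. With Theorem 6.3 and Proposition 4.1, this proves assertion 2. Assertion 3 follows from assertions 1 and 2 and Proposition 6.2. $\square$

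### 8.2 Explicit Formulas

For $b=0$ we have $x=\psi$ and $(\psi y)'=\psi^2$. Let $\operatorname{agm}$ denote the arithmetic-geometric mean.

**Corollary 8.2.** *Let $b=0$, so that $M$ is $\mathrm{SH}(2)\times\mathbb R$, the Engel group, or the double cover of $\mathrm{SE}(2)\times\mathbb R$. On all three groups, the cut time of a geodesic that is not abnormal is the same function of $e_1,e_2$. For real roots $z_1\le z_2$,*
$$t_{\rm cut}=\begin{cases}2\pi/\operatorname{agm}(\sqrt{-z_1},\sqrt{z_2-z_1}),&z_1<0,\ z_1<z_2,\\ 2\pi/\operatorname{agm}(\sqrt{z_1},\sqrt{z_2}),&z_1>0,\\+\infty,&\text{otherwise}.\end{cases}$$
*For nonreal roots,*
$$t_{\rm cut}=e_2^{-1/4}\min\{4\mathrm K(\varkappa),\,2r(\varkappa)\},\qquad\varkappa^2=\frac12-\frac{e_1}{4\sqrt{e_2}} .$$
*Here $\mathrm K$ is the complete elliptic integral of the first kind, and $r(\varkappa)$ is the first positive root of $\operatorname{dn}r\operatorname{sn}r+\big(r-2\int_0^r\operatorname{dn}^2\big)\operatorname{cn}r$, with modulus $\varkappa$.*

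*Proof.* The first assertion follows from (5.3) and Theorem 8.1.

In the first two real cases, the stated value is $2T$, where $T$ is the first positive zero of $\psi$. This follows by integrating $dp=d\psi/\sqrt{(1+z_1\psi^2)(1+z_2\psi^2)}$. It remains to see that $y\ne0$ on $(0,T)$. In the first case, $\psi$ has no real poles and $\psi y=\int_0^p\psi^2>0$. In the second, $y_1>0$ on $(0,T)$ by (7.4). At a first zero of $y$ we would then have $z_1\int_0^py_1y=y_1y'<0$, which is impossible.

In the third real case, $\psi$ is finite and positive on $(0,\infty)$, and so is $y$.

Every nonreal pair of roots occurs on the Engel group, with $\sigma=\sqrt{e_2}$ and $E=-e_1$. There the last formula is the theorem of Ardentov and Sachkov [9]. $\square$

For $a=1$ and $\sigma=0$, the roots are $1$ and $-E$. In the notation of [5], the corollary gives $4\mathrm K(k)$ on $C_1$ and $4k\mathrm K(k)$ on $C_2$. These agree with the cut times of the projected geodesics on SH(2) found in [6].

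For $b>0$ and $e_2\ge0$, Hermite's form of the Lamé solutions [16] applies.

**Corollary 8.3.** *Let $b>0$, and consider a geodesic that is not abnormal and has $e_2\ge0$. Put $\Pi=b\,(\sigma^2-a(b+E))$. If $\Pi\le0$, then $t_{\rm cut}=\infty$. If $\Pi>0$, then*
$$t_{\rm cut}=2\sup\Big\{p:\ \int_0^p\frac{ds}{b+\mu}<\frac\pi{\sqrt\Pi}\ \text{ and }\ \int_0^p\frac{ds}{b+\nu}<\frac\pi{\sqrt\Pi}\Big\}.$$

*Proof.* We have $\Pi=b(b^2-e_1b+e_2)$. Both $f=\mu$ and $f=\nu$ satisfy
$$f'^2=4f(f^2+e_1f+e_2),\qquad f''=6f^2+4e_1f+2e_2 .$$
Hence $r=\sqrt{b+f}$ satisfies $r''=(e_1+2f-b)r+\Pi r^{-3}$. Let $S''=-\Pi S$, with $S(0)=0$ and $S'(0)=1$. Then $r\,S(\int_0^pr^{-2})$ solves the corresponding Lamé equation. Comparison at $p=0$ and analytic continuation give
$$F_1^2=b\,(b\cos^2\gamma+e_2\sin^2\gamma)\,S\Big(\int_0^p\frac{ds}{b+\nu}\Big)^2,\qquad F_3^2=(\cos^2\gamma+b\sin^2\gamma)\,S\Big(\int_0^p\frac{ds}{b+\mu}\Big)^2 .$$
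The prefactors are positive, so the claim follows from Theorem 8.1. $\square$

### 8.3 The Exceptional Sector

**Theorem 8.4.** *Let $-a<b<0$, so that $M=\mathrm{SL}(2,\mathbb R)\times\mathbb R$. There is a nonempty open set of covectors in $C$ whose geodesics have a conjugate time smaller than $\mathbf t$. For these covectors $t_{\rm cut}<\mathbf t$.*

*Proof.* Here $\chi>0$. Fix $z_2\in(0,\chi)$ and let $z_1\le b$. These roots are realized by the midpoint state
$$\theta=0,\qquad c^2=\chi-z_1-z_2,\qquad\sigma^2=(\chi-z_1)(\chi-z_2).$$
Since $e_2<0$, formula (4.3) shows that $c_s$ never vanishes. The function $\psi$ is bounded, with zeros at the multiples of some $T>0$. The first equation (5.2) is regular on $\mathbb R$. By (7.4), $x_1>0$ on $(0,\infty)$.

*Step 1: choice of $z_1$.* Let $p_x\in(0,\infty]$ be the first positive zero of $x$. The ratio $p_x/T$ is continuous in $z_1$. It is infinite at $z_1=b$, because there $x=x_1$. It does not change when $(b,z_1,z_2)$ is multiplied by a positive number. As $z_1\to-\infty$, the normalized triple tends to $(0,-1,0)$, where $x=\psi=\sin p$. So the ratio tends to $1$. Hence there is a smallest $z^*$ at which $p_x=2T$, and $p_x<2T$ for $z_1<z^*$.

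We claim that $x_2(2T)>0$. The solution $P_2=\psi'/P_1$ vanishes exactly at the odd multiples of $T/2$. By Sturm separation, $x_2$ has exactly two zeros in $(0,5T/2)$. By comparison with $\psi$, one lies in $(0,T)$ and one in $(T,2T)$. This proves the claim.

Now choose $z_1$ slightly below $z^*$, so that
$$T<p_x<2T,\qquad x_2(p_x)>0 .$$

*Step 2: the Maxwell time.* The function
$$\psi y=\int_0^p\psi x=\frac{\psi'x-\psi x'}b$$
increases on $(0,T)$ and decreases on $(T,p_x)$. It is positive at $p_x$, since $\psi$, $x'$ and $b$ are all negative there. So $y$ has no zero in $(0,p_x]$, and $p_*=p_x$.

*Step 3: the sign of the Jacobian.* At $p_*$ we have
$$K_1>0,\qquad (b-z_2)K_2=-x_2x'>0,$$
so $K_2<0$. The zero of $x$ is simple. Hence $I_1=\int_0^p K_1K_2/x^2\to-\infty$ as $p\uparrow p_*$. The functions $l_j=(K_j-xy_j)/(by)$ are analytic at $p_*$, so $I_3$ stays bounded.

Since $\psi(p_*)$ is finite and nonzero, $\rho_1$ and $\rho_3$ extend continuously to $p_*$ by (5.8). If $\rho_1(p_*)=0$, the argument in Proposition 6.2 would give $\cos\theta=0$. Thus $\rho_1(p_*)\neq0$, and (7.5) gives $J<0$ for $p$ slightly below $p_*$.

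The conditions $J<0$, $p<p_*$, $e_2<0$ therefore define a nonempty open set of arcs, and their initial covectors form an open subset of $C$. On each corresponding geodesic, $J>0$ for short initial arcs, because there $I_1,I_3>0$ and $\rho_3\ne0$. So $J$ vanishes on an initial arc shorter than $\mathbf t$. By (F3), $t_{\rm cut}<\mathbf t$. $\square$

## 9 Future Work

In the sector $-a<b<0$ we have not determined the cut time. Theorem 8.4 shows that the reflections $\varepsilon^1,\varepsilon^3$ do not account for it, while (7.5) still gives the equation for conjugate times below $\mathbf t$. We have also not treated the other groups with Lie algebra (1.1), such as the universal covers when $b<0$, $a\ne0$. Within the range of Theorem 8.1, it remains to stratify the cut locus and to count the minimizers on each stratum.

## 10 Conclusion

On the groups of Section 3.2, the first Maxwell time of the two reflections equals the cut time of all geodesics that are not abnormal if and only if $b\ge0$ or $a+b\le0$. In this range the cut time is determined by two Lamé equations that do not involve $a$, and the exponential mapping consists of four diffeomorphisms over the complement of two hypersurfaces. In particular, once arc length is added to the state, the problems on SH(2) and on the double cover of SE(2) share their cut time function with each other and with the Engel group.
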